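# NO FIXED DENSITY OF BOUNDED VARIATION ATTAINS THE CUBE ROOT RATE: SHARP $L_1$ BOUNDS FOR ALL SAMPLE SIZES AT ONCE

Claude

*Autonomous unpublished manuscript*

We determine, up to universal constants, the sequences of $L_1$ errors that can be forced on every estimator by a single bounded monotone density on $[0,1]$, or by a single density of bounded variation. A nonincreasing sequence $a_n$ is such a lower rate if and only if $\sum na_n^6<\infty$. One estimator has error $o(n^{-1/3})$ almost surely at every density in these classes, although the minimax rate is $n^{-1/3}$. The gain can be certified from the data by confidence balls valid over the whole class. We also obtain the corresponding criteria for log-concave densities and for multivariate densities of bounded variation.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G15.

*Key words and phrases.* Monotone density, bounded variation, $L_1$ estimation, individual rate of convergence, confidence sequence, nonasymptotic bound.

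## 1. Introduction.

Write $M_B$, $B\ge2$, for the nonincreasing densities on $[0,1]$ that do not exceed $B$, and $V_B$, $B\ge1$, for the densities on $[0,1]$ with total variation at most $B$. Throughout, $\mathcal F$ is one of these classes, and

$$S=\log_2B\quad\text{if }\mathcal F=M_B,\qquad S=B\quad\text{if }\mathcal F=V_B.$$

We observe i.i.d. $X_1,X_2,\dots$ with density $f\in\mathcal F$. An estimator $g_n$ uses the first $n$ observations. For $n\ge S$, the minimax risk satisfies

$$\inf_{g_n}\sup_{f\in\mathcal F}E\int|g_n-f|\asymp(S/n)^{1/3},\tag{1.1}$$

where $\asymp$ means equality up to universal constant factors. For $M_B$ this is due to Birgé (1987a, b), and Birgé (1989) showed that the maximum likelihood estimator attains it. For $V_B$, Datta (1992) proved the upper bound with one-sided kernels and matched it with a lower bound from Devroye (1987).

The hardest density in (1.1) may change with $n$, whereas the density that generates the data does not. Datta draws this distinction when he compares his uniform bounds with Engel's (1990) rate $O(n^{-1/3})$ for individual densities in $V_B$. For the classical estimators the distinction does not affect the rate. For instance, the error of the maximum likelihood estimator has exact order $n^{-1/3}$ at smooth, strictly decreasing densities [Groeneboom (1985)]. This leaves open how hard one fixed density can be when all estimators are allowed.

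In this paper we answer that question. We construct estimators $f_n$, which use no knowledge of $B$ or of the class, such that

$$\sup_{f\in\mathcal F}E\sum_{n=1}^\infty n\,\sup_{k\ge n}\Big(\int|f_k-f|\Big)^6\le CS^2.\tag{1.2}$$

An error of the minimax order (1.1) contributes about $S^2$ to *each* dyadic block of this series. By (1.2), all the blocks together cost no more than one. In particular, the error is $o(n^{-1/3})$ at every $f\in\mathcal F$.

There is no other restriction. If $a_n$ is nonincreasing, $a_1\le c$ and $\sum na_n^6\le cS^2$, then for any estimators there is one $f\in\mathcal F$ at which, with probability at least $9/10$, the error is at least $a_n$ *for all $n$*. Thus $n^{-1/3}(\log n)^{-\gamma}$ is an individual lower rate exactly when $\gamma>1/6$. Another consequence is that, for sample sizes with $n_1\ge S$ and $n_{i+1}\ge2n_i$,

$$\inf_{(g_n)}\sup_{f\in\mathcal F}\ \min_{1\le i\le k}\ n_i^{1/3}E\int|g_{n_i}-f|\asymp S^{1/3}k^{-1/6}.\tag{1.3}$$

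The case $k=1$ is (1.1).

Gains at individual densities are often dismissed because the statistician cannot know when they occur. Here they can be verified. We give confidence balls, valid for all $n$ and all nonincreasing densities on $[0,1]$, whose radii satisfy a bound of the form (1.2). They yield a stopping rule that guarantees error at most $\varepsilon$ and uses $o(\varepsilon^{-3})$ observations at every bounded density in the class.

Individual lower bounds for smoothness classes were studied by Birgé (1986) and, in regression, by Antos, Györfi and Kohler (2000). Bounds of that type hold along a subsequence of sample sizes, and they do not detect the exponent 6. Brown, Low and Zhao (1997) showed that nonparametric estimators can be superefficient at every point under squared error loss. In approximation theory, individual functions are known to beat the worst-case free-knot rate by an unspecified factor $o(1)$; see Petrushev and Popov (1987), Chapter 10. The bare rate $o(n^{-1/3})$ could be obtained by combining such a result with oracle inequalities for piecewise polynomial estimators, like those of Chan, Diakonikolas, Servedio and Sun (2014) or Baraud, Halconruy and Maillard (2022). To our knowledge, the bound (1.2), its converse and the confidence balls are new.

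Section 2 contains the upper bounds, Section 3 the lower bounds and Section 4 the confidence balls. Section 5 treats log-concave densities, higher derivatives and higher dimensions.

## 2. Upper bounds for the two classes.

We prove the lemmas for general dimension $d$ and integer smoothness $s$, since Section 5 needs them in that form. The classes $M_B$ and $V_B$ correspond to $s=d=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s$, $d$ and any parameter shown as a subscript.

Let $\mathcal D_k$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-k}$. For a finite signed measure $\mu$, let $M_k$ equal $\mu(Q)/|Q|$ on each $Q\in\mathcal D_k$. Write $\|g\|_p=(\int|g|^p)^{1/p}$, also for $p<1$.

The first lemma says that a measure cannot fluctuate at many scales. It follows from Burkholder's (1966) weak type inequality for the martingale square function, but a direct proof is short.

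**LEMMA 1.** *If $0<p<1$ and $\mu$ has total variation $\|\mu\|$, then*

$$\sum_{k\ge0}\|M_{k+1}-M_k\|_p^2\le C_p\|\mu\|^2.$$

**PROOF.** By the Jordan decomposition and the inequality $\|g+h\|_p\le C_p(\|g\|_p+\|h\|_p)$, we may assume $\mu\ge0$. Put $\Phi_k=\int M_k^p$ and $y=M_{k+1}/M_k$, with $0/0=1$. Then $0\le y\le2^d$, and $y$ has average 1 on each cube of $\mathcal D_k$. On $[0,2^d]$ we have $y^p\le1+p(y-1)-c_p(y-1)^2$. Multiplying by $M_k^p$ and integrating gives

$$c_p\int M_k^p(y-1)^2\le\Phi_k-\Phi_{k+1}.$$

In particular, $\Phi_k\le\Phi_0$. By Hölder's inequality,

$$\|M_{k+1}-M_k\|_p^2=\Big(\int M_k^p|y-1|^p\Big)^{2/p}\le\Phi_0^{2/p-1}\int M_k^p(y-1)^2.$$

The sum over $k$ is therefore at most $\Phi_0^{2/p}/c_p=\|\mu\|^2/c_p$. $\square$

We use two systems of models $\mathcal G_1\subset\mathcal G_2\subset\cdots$.

* In the *cube system*, $\mathcal G_m$ consists of the functions on $[0,1)^d$ that are affine on each cell of a partition into at most $m$ dyadic cubes.
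* In the *line system of degree $s$*, $\mathcal G_m$ consists of the functions on $\mathbb R$ that are polynomials of degree at most $s$ on each of at most $m$ disjoint bounded intervals, and vanish elsewhere.

In either system put $\sigma_0(f)=\int|f|$ and

$$\sigma_m(f)=\inf_{g\in\mathcal G_m}\int|f-g|,\qquad A_t(f)=\Big(\sum_{m\ge1}m^{2t-1}\sigma_m(f)^2\Big)^{1/2}.$$

Suppose that the distributional partial derivatives of an integrable function $f$ on $(0,1)^d$ are finite measures $\mu_1,\dots,\mu_d$, and let $V(f)=\sum\|\mu_i\|$. The usual estimate is $\sup_m m^{1/d}\sigma_m(f)\le CV(f)$. The next lemma replaces the supremum by a square sum over scales, in the spirit of Dorronsoro (1985). The level-by-level selection in its proof is a device of nonlinear approximation; see Birgé and Massart (2000).

**LEMMA 2.** *In the cube system, $A_{1/d}(f)\le CV(f)$.*

**PROOF.** Let $M^i_l$ be the dyadic averages of $\mu_i$. Put

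$$D_l=\sum_i|M^i_{l+1}-M^i_l|,\qquad w(R)=2^{-l}\int_RD_l\quad(R\in\mathcal D_l).$$

Fix $Q\in\mathcal D_k$. Let $P$ be the affine function on $Q$ with gradient $(M_k^1,\dots,M_k^d)$ and the same mean as $f$. We first show that

$$\int_Q|f-P|\le C\sum_{l\ge k}(l-k+1)\sum_{R\in\mathcal D_l,\,R\subset Q}w(R).\tag{2.1}$$

The Haar expansion of $f-P$ gives $\int_Q|f-P|\le\sum_h|\int(f-P)h|$. Here $h$ runs over the $2^d-1$ Haar functions, with values $\pm1$, of each dyadic cube $R\subset Q$.

Let $h$ belong to $R\in\mathcal D_j$. It has mean zero in some coordinate $x_i$; let $\Psi$ be its indefinite integral in that coordinate. Then $\Psi$ vanishes off $R$, satisfies $|\Psi|\le2^{-j-1}$, and oscillates by at most $2^{-l}$ on each cube of $\mathcal D_l$ for $l\ge j$. Hence $\int\Psi M_l^i\to\int\Psi\,d\mu_i$ as $l\to\infty$. Integration by parts along lines parallel to the $i$th axis gives

$$\int(f-P)h=-\int\Psi\,(d\mu_i-M_k^i\,dx)=-\sum_{l\ge k}\int\Psi\,(M_{l+1}^i-M_l^i).$$

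The $l$th term is at most $2^{-\max(j,l)}\int_RD_l$ in absolute value. For $l<j$ this follows from the bound on $|\Psi|$. For $l\ge j$ it follows from the bound on the oscillation, because $M^i_{l+1}-M^i_l$ has mean zero on each cube of $\mathcal D_l$. Now sum over $h$, $R$ and $j$. Since $\sum_{j\ge k}2^{-\max(j,l)}=(l-k+2)2^{-l}$, we obtain (2.1).

Next fix $j\ge0$. For each $l\ge j$, mark the $N_l=\lfloor2^{jd-(l-j)}\rfloor$ cubes of $\mathcal D_l$ with the largest values of $w$. Split every cube of level less than $j$, every marked cube and every ancestor of a marked cube. The number of cubes split is at most

$$2^{jd}+\sum_{l\ge j}(l-j+1)N_l\le5\cdot2^{jd}.$$

The resulting partition has at most $m_j=5\cdot2^{(j+1)d}$ cells. Each cell has level at least $j$ and contains no marked cube.

Define $p<1$ by $1/p=1+1/(2d+2)$, and let $W_l=\sum_{R\in\mathcal D_l}w(R)^p$. Since $D_l$ is constant on the cubes of $\mathcal D_{l+1}$,

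$$W_l^{1/p}\le C2^{-l}2^{ld(1/p-1)}\|D_l\|_p.$$

An unmarked cube of $\mathcal D_l$ has $w(R)^p\le W_l/(N_l+1)$. Therefore

$$\sum_{R\in\mathcal D_l\text{ unmarked}}w(R)\le(N_l+1)^{1-1/p}W_l^{1/p}\le C2^{-j}2^{-(l-j)/2}\|D_l\|_p.$$

Applying (2.1) to every cell, we get

$$2^j\sigma_{m_j}(f)\le C\sum_{r\ge0}(r+1)2^{-r/2}\|D_{j+r}\|_p.$$

By Minkowski's inequality and Lemma 1, $\sum_j4^j\sigma_{m_j}(f)^2\le CV(f)^2$. Also $\sigma_1(f)\le CV(f)$, by (2.1) and $\int D_l\le2V(f)$. The lemma follows because $\sigma_m(f)$ is nonincreasing in $m$. $\square$

Below, $V_I$ denotes total variation on the interior of an interval $I$. Derivatives there are understood in the distributional sense.

**LEMMA 3.** *Let $f$ vanish a.e. outside countably many disjoint bounded intervals $I_i$. Let $\pi_i>0$ and $\sum\pi_i\le1$. In the line system of degree $s$,*

$$A_s(f)\le C\sum_i\pi_i^{-s}\Big(\int_{I_i}|f|+|I_i|^sV_{I_i}(f^{(s-1)})\Big).$$

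**PROOF.** First consider $I=[0,1]$. Approximate $f^{(s-1)}$ by a function with $m$ linear pieces, with $L_1$ error $e$. Refine its partition by the grid of mesh $1/m$, which leaves at most $2m-1$ pieces. On each piece integrate the approximation $s-1$ times, matching $f,\dots,f^{(s-2)}$ at the left endpoint. Each integration multiplies the $L_1$ error by at most $1/m$. Hence $\sigma_{2m-1}(f1_I)\le m^{1-s}e$. Lemma 2 with $d=1$ and a change of scale now give, for every bounded interval $I$,

$$A_s(f1_I)\le C|I|^sV_I(f^{(s-1)}).\tag{2.2}$$

In general, allot $\lfloor\pi_im\rfloor$ pieces to $I_i$, so that $\sigma_m(f)\le\sum_i\sigma_{\lfloor\pi_im\rfloor}(f1_{I_i})$. At most $2/\pi_i$ integers $m$ have $\lfloor\pi_im\rfloor=k$, and each is at most $(k+1)/\pi_i$. Minkowski's inequality thus gives

$$A_s(f)\le C\sum_i\pi_i^{-s}\big(\sigma_0(f1_{I_i})+A_s(f1_{I_i})\big).$$

Now apply (2.2). $\square$

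Our estimator is a penalized form of the minimum distance estimator of Yatracos (1985), and the oracle inequality (2.3) below is of a standard kind. Given estimators $f_n$, write

$$L_n=\sup_{k\ge n}\int|f_k-f|.$$

**LEMMA 4.** *For each system of models there are estimators $f_n$ such that, for every density $f$ and every $t>0$,*

$$E\sum_{n\ge1}n^{2t-1}L_n^{4t+2}\le C_t\big(1+A_t(f)^2\big).$$

**PROOF.** Restrict the models to rational coefficients and endpoints. This makes them countable and does not change $\sigma_m(f)$. Let $\mathcal A_m$ be the class of sets $\{g>g'\}$ with $g,g'\in\mathcal G_m$.

The VC dimension of $\mathcal A_m$ is at most $Cm$. In the line system this holds because each set is a union of at most $Cm$ intervals. In the cube system, $g-g'$ is piecewise affine on a dyadic partition with at most $2m$ cells. There are at most $2^{4m}$ such partitions, as one sees by coding their trees. For each partition, the sets are positivity sets of a vector space of dimension at most $D=2m(d+1)$. If $N\ge D$ points are shattered, Sauer's lemma gives $2^N\le2^{4m}(eN/D)^D$, so $N\le Cm$.

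Identify functions with signed measures, and write $\|\nu\|_{(m)}=\sup_{A\in\mathcal A_m}|\nu(A)|$. Let $P_n$ be the empirical measure. For a class of VC dimension $v$, the expected uniform deviation of $P_n$ is at most a universal multiple of $\sqrt{v/n}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. So we can fix a constant $\kappa$ with $E\|P_n-f\|_{(m)}\le(\kappa-1)\sqrt{m/n}$ for all $f$, $m$ and $n$. Put

$$Z_n=\sup_m\big(\|P_n-f\|_{(m)}-\kappa\sqrt{m/n}\big)_+.$$

The bounded differences inequality gives $P(Z_n>z)\le\sum_me^{-2m-2nz^2}\le e^{-2nz^2}$. Hence $EZ_n^r\le C_rn^{-r/2}$ for every $r>0$.

Define

$$\Delta_n(g)=\sup_m\big(\|g-P_n\|_{(m)}-\kappa\sqrt{m/n}\big),$$

so that $\Delta_n(g)\le\int|g-f|+Z_n$. Choose $\hat m$ and $f_n\in\mathcal G_{\hat m}$ to minimize $\Delta_n(g)+2\kappa\sqrt{m/n}$ over $m\ge1$ and $g\in\mathcal G_m$, to within $n^{-1/2}$. For $g\in\mathcal G_m$ and $m'=\max(m,\hat m)$,

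$$\begin{aligned}\int|f_n-g|\le2\|f_n-g\|_{(m')}&\le2\big(\Delta_n(f_n)+\Delta_n(g)+2\kappa\sqrt{m'/n}\big)\\&\le4\big(\Delta_n(g)+2\kappa\sqrt{m/n}\big)+2n^{-1/2}.\end{aligned}$$

Consequently,

$$\int|f_n-f|\le C(\rho_n+Z_n),\qquad\rho_n=\inf_{m\ge1}\big(\sigma_m(f)+\sqrt{m/n}\big).\tag{2.3}$$

Since $\rho_n$ is nonincreasing, $L_n\le C(\rho_n+\sup_{k\ge n}Z_k)$. With $q=4t+2$,

$$E\sup_{k\ge n}Z_k^q\le\Big(\sum_{k\ge n}EZ_k^{2q}\Big)^{1/2}\le C_tn^{-2t-1/2}.$$

The variables $Z_k$ therefore contribute at most $C_t$ to the series.

Let $m(n)$ be the least $m\ge1$ with $\sigma_m(f)\le\sqrt{m/n}$. Then $\rho_n\le2\sqrt{m(n)/n}$, and $1\le m<m(n)$ implies $n>m/\sigma_m(f)^2$. Using $\sum_{n>x}n^{-2}\le2/x$, we find

$$\begin{aligned}\sum_nn^{2t-1}\rho_n^q\le C_t\sum_n\frac{m(n)^{2t+1}}{n^2}&\le C_t\sum_n\frac1{n^2}\Big(1+\sum_{1\le m<m(n)}m^{2t}\Big)\\&\le C_t\Big(1+\sum_mm^{2t-1}\sigma_m(f)^2\Big).\qquad\square\end{aligned}$$

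Until Section 5, $f_n$ is the estimator of Lemma 4 for the line system of degree 1.

**THEOREM 1.** *For $\mathcal F=M_B$ and for $\mathcal F=V_B$,*

$$\sup_{f\in\mathcal F}E\sum_{n\ge1}nL_n^6\le CS^2.$$

*Consequently, $n^{1/3}\int|f_n-f|\to0$ almost surely and in sixth mean for every $f\in\mathcal F$. Moreover, every nonincreasing density on $(0,\infty)$ satisfies the scale invariant bound*

$$E\sum_{n\ge1}nL_n^6\le C\Big(\int_0^\infty\sqrt{f(x)/x}\,dx\Big)^4.\tag{2.4}$$

**PROOF.** For $f\in V_B$, (2.2) gives $A_1(f)\le CB$. Apply Lemma 4 with $t=1$.

For (2.4) we may assume that the integral is finite. For $i\in\mathbb Z$ put $I_i=(2^i,2^{i+1}]$ and $y_i=2^if(2^i)$, and discard the indices with $y_i=0$. Both $\int_{I_i}f$ and $|I_i|V_{I_i}(f)$ are at most $y_i$. Let $Y=\sum\sqrt{y_i}$. Then $Y^2\ge\sum y_i\ge1$. By monotonicity, $\sqrt{y_i}\le2\int_{2^{i-1}}^{2^i}\sqrt{f(x)/x}\,dx$, so $Y\le2\int_0^\infty\sqrt{f(x)/x}\,dx$. Lemma 3 with $\pi_i=\sqrt{y_i}/Y$ gives $A_1(f)\le CY^2$, and Lemma 4 gives (2.4).

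If $f\in M_B$, split the integral in (2.4) at $1/B$. Use $f\le B$ on the first part and the Cauchy–Schwarz inequality on the second. The integral is then at most $2+\sqrt{\ln B}$, which proves the bound for $M_B$.

Finally,

$$N^2L_N^6\le4\sum_{N/2<n\le N}nL_n^6.\tag{2.5}$$

The right side tends to zero almost surely and in mean, because the whole series has finite expectation. $\square$

**REMARK 1.** The estimator can be made a density on $[0,1]$ by restricting its positive part to $[0,1]$ and normalizing. If that part vanishes, take the uniform density. For $f$ supported on $[0,1]$ this at most doubles the error.

**REMARK 2.** Constant pieces suffice for (1.1), but not for Lemma 2: a nonconstant linear function is at distance of order $1/m$ from the step functions with $m$ pieces. Similarly, the proof of Lemma 1 of Datta (1992) shows that the bias of his left-sided kernel estimator has the exact order of the bandwidth at every $f\in M_B$.

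## 3. Lower bounds for the two classes.

We now show that Theorem 1 cannot be improved.

**THEOREM 2.** *There is a universal $c>0$ with the following property. Let $a_1\ge a_2\ge\cdots\ge0$ satisfy $a_1\le c$ and $\sum na_n^6\le cS^2$. Then for any estimators $g_n$ there is an $f\in\mathcal F$ such that*

$$P_f\Big(\int|g_n-f|\ge a_n\text{ for all }n\ge1\Big)\ge\frac9{10}.$$

We deduce this from a more general lemma. Fix an integer $K\ge1$, and put

$$t=s/d,\qquad\eta=1/(8d),\qquad\Omega=[0,K]\times[0,1]^{d-1}.$$

Let $\mathcal U$ be the closure, in the uniform norm, of the smooth functions $u$ on $\Omega$ such that $\int u=0$, $|u|\le\eta$ and all partial derivatives of order $s$ are bounded by $\eta$. Fix a function $\varphi\ge3/4$ on $\Omega$ with $\int\varphi=K$. For $u\in\mathcal U$, the function $f_u=(\varphi+u)/K$ is a density on $\Omega$.

**LEMMA 5.** *There is a $c>0$, depending only on $s$ and $d$, with the following property. Let $a_1\ge a_2\ge\cdots\ge0$ satisfy $a_1\le c$ and $\sum n^{2t-1}a_n^{4t+2}\le cK^{2t}$. Then for any estimators $g_n$ there is a $u\in\mathcal U$ such that, under $f_u$,*

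$$P\Big(\int|g_n-f_u|\ge a_n\text{ for all }n\ge1\Big)\ge\frac9{10}.$$

**PROOF.** We superpose randomly signed bumps at all scales. The derivatives of order $s$ then form martingales, which we keep bounded by stopping. This is why square summable amplitudes are enough.

Fix a smooth $\psi$ supported in the open unit cube, with $\int\psi=0$ and $\int|\psi|=1$. Let $A\ge1$ bound $\psi$ and its partial derivatives up to order $s+1$. Choose $\delta>0$ so small that

$$dA\delta\le\eta/4,\qquad16d^sA^2\delta^2/\eta^2\le1/40.$$

Then choose $k_0\ge1$ so large that

$$\sum_{k\ge k_0}4^{-k}\le\delta^2/2,\qquad\sum_{m\ge8^{k_0}}m^{2s+2}e^{-m/64}\le1/20.$$

For $k\ge k_0$, divide $\Omega$ into $m_k=K8^{kd}$ cubes of side $8^{-k}$, called cubes of level $k$. Let $\psi_Q$ be $\psi$ translated and dilated to the cube $Q$, so that $\int|\psi_Q|=|Q|$.

*Step 1: the amplitudes.* Put $\Lambda=(384A8^s)^2$ and $b_j=a_{2^j}$ for $j\ge0$. Let $l(j)$ be the least $l\ge k_0$ with $m_l\ge\Lambda2^jb_j^2$. With $\sup\emptyset=0$, define

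$$\gamma_l=12\cdot8^{sl}\sup\{b_j:l(j)=l\},\qquad\beta_k=\max\Big(2^{-k},\ \sup_{l\ge k_0}2^{-|k-l|}\gamma_l\Big),\qquad\lambda_k=8^{-sk}\beta_k.$$

If $l(j)>k_0$, minimality gives $8^{2sl(j)}\le C(2^jb_j^2/K)^{2t}$. Therefore

$$\sum_l\gamma_l^2\le Ca_1^2+CK^{-2t}\sum_j2^{2tj}b_j^{4t+2}\le Ca_1^2+CK^{-2t}\sum_nn^{2t-1}a_n^{4t+2}.$$

Since $\sum\beta_k^2\le\delta^2/2+2\sum\gamma_l^2$, a sufficiently small $c$ ensures that $\sum\beta_k^2\le\delta^2$. Also $1/2\le\beta_{k+1}/\beta_k\le2$, so

$$\frac{\lambda_k}{2\cdot8^s}\le\lambda_{k+1}\le\frac{\lambda_k}4.\tag{3.1}$$

Put $n_k=m_k/(128A^2\lambda_k^2)$. These numbers increase to infinity, and $n_k\le m_k^{2s+2}$ because $\beta_k\ge2^{-k}$. Let $k(n)$ be the least $k\ge k_0$ with $n\le n_k$. We claim that

$$\lambda_{k(n)}\ge12a_n.\tag{3.2}$$

Let $2^j\le n<2^{j+1}$ and $k=k(n)$. If $k\le l(j)$, then $\lambda_k\ge\lambda_{l(j)}\ge12b_j$. Otherwise $k-1\ge l(j)$ and $n>n_{k-1}$, so

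$$\lambda_{k-1}^2>\frac{m_{k-1}}{128A^2n}\ge\frac{\Lambda b_j^2}{256A^2}.$$

By (3.1), again $\lambda_k\ge12b_j$. Since $b_j\ge a_n$, this proves (3.2).

*Step 2: the random density.* Let $\xi_Q$ be independent uniform signs, and put $u_{k_0}=0$. Call a cube of level $k$ *active* if all derivatives of $u_k$ of order $s$ are bounded by $\eta/2$ on it. Define

$$u_{k+1}=u_k+\lambda_k\sum_{Q\text{ active of level }k}\xi_Q\psi_Q.$$

The derivatives of order $s$ of this increment are bounded by $A\beta_k\le\eta/2$, and they vanish off the active cubes. By induction, those of $u_k$ are bounded by $\eta$. Also $A\sum\lambda_k\le4A\delta/3\le\eta$. Thus $u_k$ converges uniformly to some $u\in\mathcal U$.

The derivatives of $u_k$ of order $s+1$ are bounded by $A\delta\sum_{l<k}8^l\le A\delta8^k$. Hence each derivative $Du_k$ of order $s$ oscillates by at most $dA\delta\le\eta/4$ on a cube of level $k$. Every inactive cube therefore lies in

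$$T=\{x:\ |Du_k(x)|>\eta/4\text{ for some }k\text{ and some }D\text{ of order }s\}.$$

For fixed $x$ and $D$, the sequence $Du_k(x)$ is a martingale with second moment at most $A^2\delta^2$. Doob's inequality gives $P(x\in T)\le1/40$, and so $P(|T|>K/2)\le1/20$. Outside this event, at least half of the cubes are active at every level.

*Step 3: the error.* Fix $n$ and let $k=k(n)$. Condition on the signs of levels below $k$, and suppose that $m'\ge m_k/2$ cubes of level $k$ are active. For each of them let $\hat\xi_Q$ minimize

$$\int_Q|Kg_n-\varphi-u_k-\xi\lambda_k\psi_Q|$$

over $\xi=\pm1$. If $\hat\xi_Q\ne\xi_Q$, this integral is at least $\lambda_k|Q|$ at $\xi=\xi_Q$. By (3.1), the later levels have total $L_1$ norm at most $\lambda_k|Q|/3$ on $Q$. Each wrong sign therefore contributes at least $2\lambda_k/(3m_k)$ to $\int|g_n-f_u|$. In view of (3.2), the event

$$H_n=\Big\{\int|g_n-f_u|<a_n\Big\}$$

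requires fewer than $m_k/8\le m'/4$ wrong signs.

Let $P'$ be the law under which $X_1,\dots,X_n$ are drawn from $f_{u_k}$, independently of the remaining signs. Under $P'$ the number of wrong signs is binomial$(m',1/2)$. Hoeffding's inequality gives $P'(H_n)\le e^{-m_k/16}$.

Since $Kf_{u_k}\ge1/2$ and $|u-u_k|\le4A\lambda_k/3$,

$$\int\frac{(f_u-f_{u_k})^2}{f_{u_k}}\le4A^2\lambda_k^2.$$

The likelihood ratio of the true conditional law to $P'$ thus has second moment at most $\exp(4nA^2\lambda_k^2)\le e^{m_k/32}$. By the Cauchy–Schwarz inequality, the true conditional probability of $H_n$ is at most $e^{-m_k/64}$.

At most $n_k$ values of $n$ have $k(n)=k$. Under the joint law of the signs and the data, it follows that

$$P\Big(\bigcup_nH_n\Big)\le\frac1{20}+\sum_{k\ge k_0}m_k^{2s+2}e^{-m_k/64}\le\frac1{10}.$$

The same bound holds conditionally on some realization of the signs. $\square$

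**PROOF OF THEOREM 2.** Take $s=d=1$ and $\varphi(x)=1+(1/2-\{x\})/4$, where $\{x\}$ is the fractional part. For $u\in\mathcal U$, the function $\varphi+u$ is nonincreasing on each of the $K$ unit intervals and takes values in $[3/4,5/4]$. A piecewise affine bijection of the sample space changes neither the statistical problem nor $L_1$ distances. So it suffices to map the densities $f_u$ into $\mathcal F$ with $K=\lfloor S\rfloor\ge S/2$.

For $V_B$, use $x\mapsto x/K$. The resulting density has variation at most $K/2+(K-1)/2\le B$.

For $M_B$, map the unit intervals, in order, onto consecutive intervals of lengths $2^{i-1}/(2^K-1)$, $i=1,\dots,K$. The resulting density is nonincreasing, because $(5/4)/2\le3/4$. It is bounded by $5(2^K-1)/(4K)\le2^K\le B$. $\square$

Call a positive nonincreasing sequence $a_n$ an *individual lower rate* for a class if, for all estimators $g_n$, the class contains an $f$ with $\inf_na_n^{-1}E\int|g_n-f|>0$.

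**COROLLARY 1.** *A positive nonincreasing sequence $a_n$ is an individual lower rate for $\mathcal F$ if and only if $\sum na_n^6<\infty$.*

**PROOF.** Necessity follows from Theorem 1 and Jensen's inequality. For sufficiency, apply Theorem 2 to a small multiple of $a_n$. $\square$

**COROLLARY 2.** *Relation (1.3) holds.*

**PROOF.** The intervals $(n_i/2,n_i]$ are disjoint. By (2.5) and Theorem 1, $\sum_in_i^2(EL_{n_i})^6\le CS^2$, which gives the upper bound. For the lower bound, put $n_0=0$ and apply Theorem 2 with

$$a_n=c'(S/n_i)^{1/3}k^{-1/6}\quad(n_{i-1}<n\le n_i),\qquad a_n=0\quad(n>n_k).$$

Then $a_1\le c'$ and $\sum na_n^6\le c'^6S^2$, so a small universal $c'$ will do. $\square$

**REMARK 3.** The conclusion $o(n^{-1/3})$ in Theorem 1 cannot be replaced by any specified faster rate. Given positive $\delta_n\to0$, choose $n_1<n_2<\cdots$ with $\sum\delta_{n_i}^3<\infty$, and put $a_n=\sup_{n_i\ge n}\delta_{n_i}^{1/2}n_i^{-1/3}$. Then $\sum na_n^6<\infty$. By Corollary 1, any estimators have risk at least $\delta_nn^{-1/3}$ infinitely often at some $f\in\mathcal F$.

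**REMARK 4.** Theorem 1 may be integrated against any prior on $\mathcal F$. Hence the Bayes risk of every prior that does not depend on $n$ is $o(n^{-1/3})$. No such prior is least favorable, even in rate.

## 4. Bounds computable from the data.

Next we show that the small errors in Theorem 1 can be recognized from the sample. In the monotone case this requires no bound on the density.

**THEOREM 3.** *Let $0<\alpha<1$. There are densities $\tilde f_n$ and radii $r_n\in[0,2]$, depending only on $\alpha$ and $X_1,\dots,X_n$, such that*

$$P_f\Big(\int|\tilde f_n-f|\le r_n\text{ for all }n\Big)\ge1-\alpha\tag{4.1}$$

*for every nonincreasing density $f$ on $[0,1]$, and*

$$E_f\sum_{n\ge1}nr_n^6\le C_\alpha S^2\tag{4.2}$$

*for every $B\ge2$ and $f\in M_B$. With radii that also depend on $B$, both statements hold for all $f\in V_B$.*

We need two tools. The first is a theorem of Jiao, Han and Weissman (2018, Theorem 2), which followed work of Valiant and Valiant (2011). Let $q$ be a known probability vector on $m$ points, and let $2\le n'\le m^3$. From $n'$ draws from an unknown probability vector $p$, one can construct an estimator $\hat D\in[0,2]$ of $D=\sum|p_i-q_i|$ with

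$$E(\hat D-D)^2\le\frac{C_0m}{n'\log_2n'},\tag{4.3}$$

where $C_0$ is universal. They use Poisson sampling; the usual passage to a fixed sample size changes only $C_0$.

The second tool applies Datta's (1992) one-sided argument to Birgé's (1987b) geometric partition. For a partition $I_1,\dots,I_m$ of $[0,1]$ into intervals, numbered from the left, let $\bar g$ equal the average of $g$ on each cell.

**LEMMA 6.** *Suppose that $|I_{i+1}|=(1+h)|I_i|$ for $i<m$, where $h\ge0$. If $f$ is a nonincreasing density on $[0,1]$ and $p_i=\int_{I_i}f$, then $\int|f-\bar f|\le2(p_1+h)$.*

**PROOF.** Let $f_*$ equal $p_{i+1}/|I_{i+1}|$ on $I_i$ for $i<m$, and 0 on $I_m$. Then $f_*\le f$ and $f_*\le\bar f$. Therefore $\int|f-\bar f|\le2(1-\int f_*)$. Finally, $\int f_*=(1-p_1)/(1+h)\ge1-p_1-h$. $\square$

**PROOF OF THEOREM 3.** Let $\tilde f_1$ be uniform and $r_1=2$. For $j\ge0$ we use one center $g$ and one radius for all $n$ with $2^{j+1}\le n<2^{j+2}$. The center is $f_{2^j}$, made a density as in Remark 1. Put $e_j=\int|g-f|$. By (2.5) and Theorem 1,

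$$\sum_j4^jEe_j^6\le CS^2\qquad(f\in\mathcal F).\tag{4.4}$$

From the next $2^j$ observations form $\nu$ disjoint groups of size $n'$, where

$$\nu=7+\lceil\log_2((j+1)^3/\alpha)\rceil,\qquad n'=\lfloor2^j/\nu\rfloor.$$

If $n'<2$, take the radius to be 2. Otherwise put $N_j=n'\log_2n'$.

Consider first the monotone case. For each $K\in\{1,2,4,\dots\}$ with $K\le N_j$, use the partition of Lemma 6 with

$$m=\lceil K^{2/3}N_j^{1/3}\rceil,\qquad1+h=2^{K/m},$$

and put $\tau=(C_0m/N_j)^{1/2}$. There are at most $2j+1$ values of $K$. We have $n'\le m^3$ and $K\le m$, so $h\le K/m$ and

$$h+\tau\le C(K/N_j)^{1/3}.$$

Condition on $g$, and let $q_i=\int_{I_i}g$ and $D=\sum|p_i-q_i|$. Let $\tilde D$ be a median of the estimators (4.3) computed from the $\nu$ groups. If $|\tilde D-D|>y\tau$, at least half of them are in error by more than $y\tau$. Chebyshev's inequality and independence give

$$P(|\tilde D-D|>y\tau)\le(2/y)^\nu\qquad(y\ge2).$$

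Put $U=\tilde D+4\tau$. Since $\nu\ge7$,

$$P(U<D)\le2^{-\nu},\qquad E|U-D|^6\le C\tau^6.\tag{4.5}$$

Take as radius the minimum of 2 and the numbers

$$r^{(K)}=\int|g-\bar g|+3U+2(q_1+h).$$

By Lemma 6 and $p_1\le q_1+D$,

$$e_j\le\int|g-\bar g|+D+2(p_1+h)\le\int|g-\bar g|+3D+2(q_1+h).$$

Thus $e_j\le r^{(K)}$ whenever $U\ge D$. By (4.5), the probability that this fails for some $j$ and $K$ is at most $\alpha2^{-7}\sum_j(2j+1)(j+1)^{-3}\le\alpha$. This proves (4.1).

In the other direction, we have $D\le e_j$, $q_1\le p_1+e_j$ and $\int|g-\bar g|\le2e_j+\int|f-\bar f|$. Hence

$$r^{(K)}\le7e_j+4(p_1+h)+3|U-D|.$$

Let $f\in M_B$, and take the power of two with $S\le K<2S$. If $K\le N_j$, then $p_1\le B|I_1|=Bh/(2^K-1)\le2h$. So, for $n$ in the $j$th block,

$$Er_n^6\le CEe_j^6+CS^2/N_j^2.\tag{4.6}$$

If $K>N_j$, this also holds, because $r_n\le2$.

For all large $j$, depending on $\alpha$, we have $N_j\ge c_\alpha2^jj/\log j$. Therefore

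$$\sum_j4^j/N_j^2\le C_\alpha\Big(1+\sum_{j\ge2}\frac{\log^2j}{j^2}\Big)<\infty.$$

The finitely many blocks with $n'<2$ contribute at most $C_\alpha$. Now (4.2) follows from (4.4) and (4.6).

For $V_B$, take the radius to be 2 if $B>N_j$. Otherwise use $m=\lceil B^{2/3}N_j^{1/3}\rceil$ equal cells, for which $\int|f-\bar f|\le B/m$. Define $U$ as before, and take the minimum of 2 and

$$\int|g-\bar g|+U+B/m.$$

This expression is at least $e_j$ when $U\ge D$, and it is at most $3e_j+|U-D|+2B/m$. So (4.1) and (4.6) hold again, and (4.2) follows. $\square$

For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the first $n$ with $r_n\le\varepsilon$.

**COROLLARY 3.** *For every $f\in\mathcal F$, with probability at least $1-\alpha$, the estimator $\tilde f_{N(\varepsilon)}$ has error at most $\varepsilon$ for all $\varepsilon\in(0,1]$. Moreover,*

$$E_f\int_0^1\big(\varepsilon^3N(\varepsilon)\big)^2\,\frac{d\varepsilon}\varepsilon\le C_\alpha S^2.$$

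*Hence $\varepsilon^3N(\varepsilon)\to0$ as $\varepsilon\to0$, almost surely and in mean square.*

**PROOF.** Since $N(\varepsilon)\ge2$, we have $N(\varepsilon)^2/4\le\sum_nn1\{r_n>\varepsilon\}$. Multiply by $\varepsilon^5$, integrate and use (4.2). This gives the displayed bound. As $N$ is nonincreasing, $\varepsilon^6N(\varepsilon)^2\le6\int_0^\varepsilon v^5N(v)^2\,dv$. So $N(\varepsilon)$ is almost surely finite for all $\varepsilon$, and the limits follow. The first assertion is then a consequence of (4.1). $\square$

**REMARK 5.** For $\alpha\le1/2$ and small $\varepsilon$, a fixed sample size with the same guarantee must be at least $cS\varepsilon^{-3}$, by Theorem 2. That theorem also shows that (4.2) is sharp. For any balls satisfying (4.1) on $\mathcal F$ and any $a_n$ as in Theorem 2, some $f\in\mathcal F$ has $P_f(r_n\ge a_n\text{ for all }n)\ge9/10-\alpha$.

## 5. Bounds for other classes.

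Finally, we apply the lemmas of Sections 2 and 3 to three further classes. To each we attach an exponent $t$ and a size $W$.

(a) All log-concave densities on $\mathbb R$, with $t=2$ and $W=1$.

(b) The densities on $[0,1]$ whose derivative of order $s-1$ has variation at most $B\ge1$, with $t=s$ and $W=B$.

(c) The densities on $[0,1]^d$ with $V(f)\le B$, where $B\ge d$, with $t=1/d$ and $W=B$.

**THEOREM 4.** *For each of these classes there are estimators, not depending on $B$, such that every $f$ in the class satisfies*

$$E\sum_{n\ge1}n^{2t-1}L_n^{4t+2}\le CW^2.$$

*In particular, their error is almost surely $o(n^{-t/(2t+1)})$.*

*Conversely, let $a_1\ge a_2\ge\cdots\ge0$ satisfy $a_1\le c$ and $\sum n^{2t-1}a_n^{4t+2}\le cW^2$. Then the conclusion of Theorem 2 holds for the class. Consequently, its individual lower rates are exactly the positive nonincreasing sequences with $\sum n^{2t-1}a_n^{4t+2}<\infty$.*

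**PROOF.** By Lemma 4, the upper bound follows once $A_t(f)\le CW$, and the almost sure rate then follows as in (2.5). For (b) the required inequality is (2.2), and for (c) it is Lemma 2.

For (a), use the line system of degree 2. Since $A_2(f)$ is unchanged by an affine transformation of the observations, we may assume $f(0)=\max f=1$. If $f(x)=e^{-y}$ with $y>0$, log-concavity gives $1\ge|x|(1-e^{-y})/y$, so $|x|\le1+y$. This last bound also holds for $y=0$. For $k\ge0$, the interval

$$J_k=\{x>0:2^{-k-1}<f(x)\le2^{-k}\}$$

therefore has length at most $k+2$.

Divide $J_k$, up to a null set, into intervals $I$ of length $2^{-l}|J_k|$, two for each $l\ge2$, each at distance at least $|I|$ from both endpoints of $J_k$. On $J_k$ the function $\log f$ is concave and nonincreasing, with oscillation at most $\ln2$. Hence $|(\log f)'|\le1/|I|$ on $I$. The derivative $f'=f\cdot(\log f)'$ is a product of two monotone functions of constant sign, so $V_I(f')\le2^{1-k}/|I|$. Thus

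$$\int_If+|I|^2V_I(f')\le3(k+2)2^{-k-l}.$$

Treat $x<0$ in the same way. Lemma 3, with weights $c2^{-(k+l)/4}$, gives $A_2(f)\le C$.

The lower bounds come from Lemma 5.

For (a), take $s=2$, $d=K=1$ and $\varphi(x)=13/12-(x-1/2)^2$. Every $f_u$ is positive and concave on $[0,1]$, hence log-concave.

For (b), take $d=1$, $\varphi=1$ and $K=\lfloor B^{1/s}\rfloor$. The derivative of order $s-1$ of the density $1+u(Kx)$ has variation at most $\eta K^s\le B$.

For (c), take $s=1$ and $K=b^d$, where $b=\lfloor B/d\rfloor$. On each unit cube of $\Omega$ let

$$\varphi(x)=1+\frac1{4d}\sum_i\big(1/2-\{x_i\}\big).$$

Within each unit cube, $\varphi+u$ is nonincreasing in every coordinate and takes values in $[3/4,5/4]$. Translate and dilate the unit cubes onto the $b^d$ subcubes of $[0,1]^d$ of side $1/b$. The resulting density has variation at most $b$ along each line parallel to an axis, so $V(f)\le db\le B$.

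In all three cases $K^{2t}\ge cW^2$. The last assertion follows as in Corollary 1. $\square$

**REMARK 6.** For log-concave densities the criterion reads $\sum n^3a_n^{10}<\infty$. One estimator has error $o(n^{-2/5})$ at every log-concave density on the line, and $n^{-2/5}(\log n)^{-\gamma}$ is an individual lower rate exactly when $\gamma>1/10$.

**REMARK 7.** A density on $[0,1]^d$ that is nonincreasing in each coordinate and bounded by $B\ge2$ has $V(f)\le dB$. The densities constructed for (c) with $b=1$ are of this kind. The criterion with $t=1/d$ therefore holds for this multivariate monotone class as well. For $d\ge2$ we have not determined its sharp dependence on $B$, and we do not know whether Theorem 3 has an analogue.
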